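# Energy, Measurements and Feedback in Sequential Compressed Sensing: The Exact Tradeoff

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sequential compressed sensing system spends sensing energy, measurements, and feedback bits that tell the sensor what to measure next. The tradeoff among the three is determined, with sharp constants, for exact support recovery. Three rounds of sensing attain it for signals of arbitrary sign and dynamic range, and no linear design does better with any number of rounds. Beyond an explicit small feedback rate, each further bit per non-zero component halves the part of the energy that depends on the dimension.**

***Index Terms*—Adaptive sensing, compressed sensing, limited feedback, support recovery**

## I. Introduction

Let $x\in\mathbb R^n$ have at most $k$ non-zero entries, each of magnitude at least $\mu$. We observe $y=Ax+w$, where $A$ has $m$ rows, $w\sim N(0,\sigma^2I)$, and

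$$\mathbb E\|A\|_F^2\le M. \tag{1}$$

The goal is to find the support $S$ of $x$ exactly. The difficulty is governed by the signal-to-noise ratio per coordinate,

$$T=\frac{\mu^2M}{n\sigma^2}.$$

If $A$ is fixed in advance, $T$ must be of order $\log n$ [2]. Haupt, Baraniuk, Castro and Nowak [1] showed that order $\log k+\log\log\log n$ is enough when each row may depend on earlier observations. Malloy and Nowak [3] removed the second term, and the first is necessary [4].

This gain has a cost. Whoever examines the observations must tell the sensor what to do next, and the sensor must be able to realize every matrix it might be asked for. A sequential design thus consumes *feedback* as well as energy and measurements. The results above treat the two extremes, no feedback and unlimited feedback. They do not say how much feedback the gain requires, or how it trades against compression.

We answer both questions. Over a wide range of parameters, the critical ratio for $m$ measurements and $B$ feedback bits is

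$$T\sim 2\log k\;+\;2^{-B/k}\Big(\frac nk\Big)^{k/m}\cdot 2\log\frac nk ,$$

with an explicit correction when $B/k$ is small. The second term pays for locating the components. The first pays for making sure that none was overlooked.

## II. Main Result

A procedure has a random seed, independent of the noise. Each row of $A$ is a function of the seed and the earlier observations, and the estimate $\widehat S$ is a function of the seed and $y$. We call it an $(m,M,B)$ *procedure* if:

- it uses at most $m$ rows;
- it satisfies (1) for every admissible signal;
- for each value of the seed, the matrix $A$ takes at most $2^B$ values.

The last condition holds whenever the sensor receives $B$ bits in total, in any number of messages.

Logarithms are natural unless marked, and $u\ll v$ means $u=o(v)$. Put

$$\ell=\log(n/k),\qquad \kappa=k\ell/m,\qquad b=B/k,$$

$$G(\theta)=\exp\int_0^1\log(\theta+e^{2\kappa u})\,du,\qquad \Phi(\kappa,b)=\sup_{\theta\ge0}\{2^{-b}G(\theta)-\theta\}.$$

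The function $G$ is concave and $G'(0)=\sinh(\kappa)/\kappa$. Hence

$$\Phi(\kappa,b)=2^{-b}e^{\kappa}\qquad\text{whenever }2^b\ge \sinh(\kappa)/\kappa. \tag{2}$$

For $m\ge k\ell$, a quarter of a bit per component meets this condition.

**Theorem 1.** *Fix $\gamma,c_0>0$. Let $n\to\infty$ with*

$$\log\log n\ll\log k\le(1-\gamma)\log n,\qquad m=\Omega(k\log n),\qquad m\gg k\log k,\qquad B\ge k/\log k,$$

*and set*

$$T^*=2\log k+2\ell\,\Phi(\kappa,b).$$

1. *If $T\ge(1+c_0)T^*$, then Algorithm 1 is an $(m,M,B)$ procedure with three rounds for which $\Pr(\widehat S\ne S)\to0$, uniformly over admissible signals.*
2. *If $T\le(1-c_0)T^*$, then the worst-case error probability of every $(m,M,B)$ procedure stays bounded away from zero. This holds even if all non-zero entries equal $\mu$.*

In particular, the unlimited-feedback threshold $2\log k$ is reached exactly when $b-\log_2(\ell/\log k)\to\infty$. So about $\log_2\log n$ bits per component always suffice, one for each halving step of [1]. Mixing coordinates is essential for this. When $k=n^{o(1)}$, a design that measures one entry at a time needs $n^{1-o(1)}$ bits to reach $T=O(\log k)$ (Section IV-E).

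Feedback also makes compression cheaper. For $b\to0$ and $k=n^{o(1)}$, the theorem reduces to the channel capacity condition $\frac m2\log(1+kT/m)\sim k\ell$. The energy penalty for compression is then $(e^{2\kappa}-1)/(2\kappa)$, the arithmetic mean of $e^{2\kappa u}$ over $[0,1]$. In (2) it has dropped to the geometric mean $e^\kappa$.

The theorem does not cover polylogarithmic $k$, or smaller values of $m$ and $B$. It also makes no claim about running time, since Algorithm 1 uses exhaustive search twice.

## III. Sequential Sensing Algorithm

The procedure builds on the masking idea of distilled sensing [5] and its compressive form [1]. With unlimited feedback, the constant $2$ in front of $\log k$ is known for entry-wise measurements [4], [6]. The compressive procedure of [3] achieves the constant $20$ for non-negative signals. The number of adaptive measurements and rounds is studied in [7]–[9], without charging for feedback, and rate-limited feedback is studied for Gaussian communication in [10]. Capacity-type thresholds for non-adaptive support recovery appear in [11], [12], and Lemma 2 below is an argument of that kind.

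Several other ingredients are borrowed. The sketches come from [1], [13]. Describing a set by the index of a random superset goes back to [14]. The exponential energy profile is that of sparse superposition codes [15]. Checking a tentative decision and repairing it on failure follows [16].

We normalize $\mu=\sigma=1$ from now on, so that $M=nT$.

### A. Random Measurement Matrices

The routine $\mathrm{Sketch}(s,\alpha,R)$ repeats the following $R$ times. It hashes the coordinates independently and uniformly into $8s$ buckets, and measures each bucket sum with amplitude $2/\alpha$. A coordinate is estimated by $\alpha/2$ times the median observation of its $R$ buckets. The parameters $s$ and $R$ are rounded up.

A *Gaussian matrix with column energies* $E_i$ and $m'$ rows has independent $N(0,E_i/m')$ entries in column $i$. Let $d(F)$ be the distance from its observation vector to the span of the columns in $F$. We decode by minimizing

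$$\Psi(F)=m'\log d(F)+(1+\epsilon/2)\,\ell\,|F| \tag{3}$$

over sets $F$ of at most $k$ non-zero columns. Here $\epsilon>0$ is a small constant.

### B. Graded Masks

The coordinates will be grouped into cells. A *graded mask* assigns each cell a level in $\{0,1,\dots,K\}$, where $K=\lceil1/\epsilon\rceil$. Coordinates at level $0$ are switched off. Those at level $h\ge1$ receive energy

$$2(1+\epsilon)\ell\lambda_h,\qquad \lambda_h=e^{2(1+2\epsilon)\kappa h/K}.$$

Put $B_1=\lfloor B-k/(2\log k)\rfloor$ and $\rho=(k^{K+2}2^{-B_1})^{1/k}$, so that $\rho<1$ for large $n$. Let $\theta\ge0$ maximize $\rho G_K(\theta)-\theta$, where $G_K(\theta)=\prod_{h=1}^K(\theta+\lambda_h)^{1/K}$. Define

$$\pi_h=\frac{\rho\,G_K(\theta)}{K(\theta+\lambda_h)},\qquad h=1,\dots,K.$$

Optimality of $\theta$ gives $\sum_h\pi_h\le1$, with equality if $\theta>0$. Give the remaining mass to level $0$. Then

$$\prod_{h=1}^K(K\pi_h)^{1/K}=\rho,\qquad \sum_{h=1}^K\pi_h\lambda_h=\rho G_K(\theta)-\theta. \tag{4}$$

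The seed contains $2^{B_1}$ masks whose levels are drawn independently from $\pi$. A mask is *balanced* on a set of $k$ cells if it puts $k/K$ of them at each non-zero level.

---

**Algorithm 1: Sequential Sensing with Limited Feedback**

*Parameters:* Choose $t$ with $\log\log n\ll t\ll\min\{\log k,\ell^{1/3}\}$. Set

$$L=\lceil ke^{2t}\rceil,\qquad J=\Big\lceil\frac{2\log k}{(1-4\epsilon)^2t}\Big\rceil,\qquad \phi=e^{-\epsilon^2t/4}.$$

*Stage 1 (Screening).*
- Split the coordinates at random into $L$ cells whose sizes differ by at most one.
- Estimate the cell sums with $\mathrm{Sketch}(k,\frac12,32t)$. Call the $k$ cells with the largest absolute estimates *active*.
- **Feed back** the index of the first mask balanced on the active cells, or $1$ if there is none.

*Stage 2 (Location).*
- Measure with a Gaussian matrix whose column energies are given by the mask, using all $m'$ rows not needed elsewhere. Let $\widehat S_0$ minimize (3).
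- Apply $\mathrm{Sketch}(k,\frac1{2t},16t)$ to the coordinates that are switched on.
- For $i\in\widehat S_0$, let $\widehat x_i$ be the point of $\{0\}\cup\{v:|v|\ge1\}$ nearest to the sketch estimate. Set $\widehat x_i=0$ elsewhere.

*Stage 3 (Audit).*
- Repeat $J$ times: hash all $n$ coordinates independently into $k$ buckets, and measure each bucket sum with amplitude $\sqrt t$.
- Flag a bucket if its observation differs from the value predicted by $\widehat x$ by more than $2\epsilon\sqrt t$.
- **Feed back** the list of flagged buckets, truncated to length $\phi k$. Let $\mathcal D$ be their union.

*Stage 4 (Repair).*
- Apply $\mathrm{Sketch}(\phi k\log k,\frac12,16\log n)$ to the coordinates in $\mathcal D$.
- Output those whose absolute estimate exceeds $\frac12$, together with $\mathrm{supp}(\widehat x)\setminus\mathcal D$.

---

The rows of Stages 1 and 3 depend only on the seed, so three rounds suffice.

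## IV. Proof of Main Result

We write "w.h.p." for probability tending to one. The constants in $O(\epsilon)$ depend only on an upper bound for $\kappa$. By passing to subsequences, we may assume that $\kappa$, $b$ and $(\log k)/\ell$ converge, with $b\to\infty$ allowed.

We use two facts about $\Phi$. First, $2^{-b}\le\Phi\le e^{2\kappa}2^{-b}$, so the term $\ell\Phi$ is bounded once $b\ge\log_2\ell$. Second, changing $\kappa$ and $b$ by $o(1)$ changes $\Phi$ by a factor $1+o(1)$. For $\kappa$, this holds because $\Phi$ is monotone and homogeneous in the profile $e^{2\kappa u}$. For $b$, it holds by (2) and because $\Phi$ is a bounded supremum of affine functions of $2^{-b}\in[0,1]$, hence continuous.

### A. Sufficiency

We may assume that $b\le\log_2\ell$ and, after rounding $k$ up, that $K$ divides $k$.

**Lemma 1.** *$\mathrm{Sketch}(s,\alpha,R)$ uses $O(sR)$ rows and energy $O(R/\alpha^2)$ per coordinate. On an $s$-sparse vector, each estimate has error below $\alpha$ with probability at least $1-e^{-R/8}$.*

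*Proof.* In each repetition, with probability at least $3/4$, the coordinate shares its bucket with no other non-zero entry and the noise is below $2$ in magnitude. Apply Hoeffding's inequality. ∎

**Lemma 2.** *Let $m'=\Omega(k\ell)$ and $t=o(\ell)$. Measure a $k$-sparse vector, with non-zero entries of magnitude at least $1$, by a Gaussian matrix. Suppose that for every $j$, any $j$ support columns have total energy at least $m'(e^{2(1+\epsilon)j\ell/m'}-1)$. Then w.h.p. the minimizer of (3) omits fewer than $ke^{-2t}$ support indices.*

Lemmas 2–5 are proved in the Appendix.

*Stage 1.* The expected number of support indices sharing a cell is at most $k^2/L$. The expected number of cells with estimation error at least $\frac12$ is at most $Le^{-4t}$. Each such error can deprive at most one other accurately estimated, singly occupied cell of its place among the active cells. So w.h.p. all but $o(ke^{-t})$ support indices lie alone in active cells.

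By (4), a given mask is balanced with probability at least $(k+1)^{-K}\rho^k$. The choice of $\rho$ ensures that a balanced mask exists w.h.p.

*Stage 2.* Each non-zero level now contains at most $(1+o(1))k/K$ support indices. We check below that $m'\sim m$. Among the support columns that are switched on, the $i$-th weakest therefore has energy at least

$$2(1+\epsilon)\ell\,e^{2(1+\epsilon)i\ell/m'}.$$

Summing over $i\le j$ verifies the hypothesis of Lemma 2 for the masked signal.

Put $r=x-\widehat x$. Call an entry *large* if $|r_i|>1/t$, and *small* if $0<|r_i|\le1/t$. By Lemmas 1 and 2, w.h.p. there are at most $ke^{-t}$ large entries. Wherever the supports of $x$ and $\widehat x$ disagree, $|r_i|\ge1$. Small entries therefore lie in $S$, and number at most $k$.

*Stage 3.* Condition on such an $r$. Call a bucket *clean* if it holds no large entry and at most $\epsilon t$ small ones. A given bucket fails to be clean with probability at most

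$$e^{-t}+1/\lceil\epsilon t\rceil!\le2e^{-t}.$$

A clean bucket is flagged only if its noise exceeds $\epsilon\sqrt t$ in magnitude. The expected number of flags is thus at most $4kJe^{-\epsilon^2t/2}=o(\phi k)$, and w.h.p. the list is not truncated.

Now let $|r_i|\ge1$. If the other occupants of its bucket form a clean set, the bucket escapes flagging only when the noise cancels at least $(1-3\epsilon)\sqrt t$. One repetition therefore misses $i$ with probability at most

$$2e^{-t}+e^{-(1-3\epsilon)^2t/2}\le e^{-(1-4\epsilon)^2t/2}.$$

All $J$ repetitions miss it with probability at most $1/k$. There are at most $ke^{-t}$ such indices, so w.h.p. $\mathcal D$ contains every support error.

*Stage 4.* W.h.p. no audit bucket holds more than $\log k$ support indices, since $kJ/\lceil\log k\rceil!\to0$. Then $|S\cap\mathcal D|\le\phi k\log k$. By Lemma 1 and a union bound, all of $\mathcal D$ is classified correctly w.h.p. Hence $\widehat S=S$ w.h.p.

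*Rows and feedback.* Apart from the Gaussian matrix, the number of rows is

$$O(kt+kJ+\phi k\log k\log n)=o(k\ell),$$

so $m'\sim m$. The second message takes at most $\phi k\log_2(eJ/\phi)+1=o(k/\log k)$ bits, so the total feedback is at most $B$.

*Energy.* The choice of mask depends only on its levels at the active cells. The other levels therefore still have law $\pi$. Since $\lambda_h\le e^{6\kappa\epsilon}e^{2\kappa u}$ for $u\in[(h-1)/K,h/K]$, and $\rho\sim2^{-b}$, equation (4) gives

$$\sum_h\pi_h\lambda_h\le(1+O(\epsilon))\Phi .$$

Active cells add $O(\ell k/L)=o(1)$ to the average energy. The Stage 2 sketch adds $O(t^3)=o(\ell)$ per coordinate that is switched on. The largest audit bucket has expected size $O(n/k)$ by a Chernoff bound, so $\mathbb E|\mathcal D|=O(\phi n)$. The expected energies per coordinate are thus bounded as follows.

| Stage | Energy per coordinate |
|---|---|
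| 1 | $O(t)=o(\log k)$ |
| 2 | $(1+O(\epsilon))\,2\ell\Phi+o(1)$ |
| 3 | $Jt=(1+O(\epsilon))\,2\log k$ |
| 4 | $O(\phi\log n)=o(1)$ |

Taking $\epsilon$ small proves part 1.

### B. Necessity: A Floor on Column Energies

Suppose the error probability is at most $\delta\to0$ on all admissible binary signals. We show that $T\ge(1-o(1))T^*$.

Decreasing $k$ by one changes $T^*$ negligibly, so assume the procedure works for supports of sizes $k$ and $k+1$. Pad $A$ with zero rows to have exactly $m$. Let $S$ be a uniformly random $k$-set, let $x=\mathbf 1_S$, and let $\mathcal E=\{\widehat S=S\}$. For the columns $A_i$, put

$$E_i=\|A_i\|^2,\qquad z_i=\langle A_i,w\rangle-E_i/2 .$$

Each row is independent of its own noise. Hence $\mathbb E\langle A_i,w\rangle=0$, and $\mathbb Ee^{\nu\langle A_i,w\rangle-\nu^2E_i/2}=1$ for every real $\nu$. For either sign, and also conditionally on $S$, it follows that

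$$\Pr(E_i\le v,\ \pm\langle A_i,w\rangle\ge u)\le e^{-u^2/(2v)}. \tag{5}$$

For $i\notin S$, the variable $e^{z_i}$ is the likelihood ratio of $S\cup\{i\}$ to $S$. Comparing neighboring supports, as in [4], gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\notin S}e^{z_i}\Big]=\binom nk^{-1}\sum_{|S'|=k+1}\ \sum_{i\in S'}{\Pr}_{S'}(\widehat S=S'\setminus\{i\})\le\frac{\delta n}k. \tag{6}$$

Suppose $E_i\le2(1-2\epsilon)\log k$. Then either $\langle A_i,w\rangle\le-\epsilon\log k$ or $e^{z_i}\ge k^{\epsilon-1}$. By (5) and (6), the expected number of such columns is $o(n)$. As $\epsilon$ is arbitrary,

$$\frac1n\,\mathbb E\sum_i\min\{E_i,2\log k\}\ge(2-o(1))\log k. \tag{7}$$

This finishes the proof when $b\ge\log_2\ell$. Assume from now on that $b\le\log_2\ell$.

### C. Necessity When $\log k=o(\ell)$

By (7), it suffices to show that w.h.p.

$$\frac1n\sum_i(E_i-2\log k)_+\ge(1-O(\epsilon))\,2\ell\Phi. \tag{8}$$

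*Support columns are heavy.* Call a column *heavy* if $E_i>2(1-2\epsilon)\ell$. For $i\in S$, the likelihood ratio of $S$ to $S\setminus\{i\}$ is $e^{\langle A_i,w\rangle+E_i/2}$. It is at most $e^{(1-\epsilon)\ell}$ if $i$ is not heavy and $\langle A_i,w\rangle\le\epsilon\ell$. Also,

$$\binom nk^{-1}\sum_S\sum_{i\in S}{\Pr}_{S\setminus\{i\}}(\widehat S=S)\le\frac k{n-k+1}\le2e^{-\ell}.$$

By a change of measure and (5), the probability of success with a non-heavy support column is at most $2e^{-\epsilon\ell}+ke^{-\epsilon^2\ell/4}\to0$.

*Subsets of the support obey a capacity bound.* Define $V_j$ by $\frac m2\log(1+V_j/m)=(1-\epsilon)j\ell$. The next lemma holds for arbitrary columns, including ones that add coherently.

**Lemma 3.** *Let $\log k=o(\ell)$, $m=\Omega(k\ell)$ and $\epsilon k\le j\le k$. Fix a matrix $A$ with $m$ rows and between $n/(2\ell)$ and $n$ columns, and any decoder. Let $Q$ be a uniformly random set of $j$ columns. The probability that $\sum_{i\in Q}E_i\le V_j$ and that $Q$ is decoded from $A\mathbf 1_Q+w$ is $e^{-\omega(k)}$, uniformly in $j$, $A$ and the decoder.*

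Put $N=\lceil n\min\{1,\Phi\}\rceil$. A matrix with more than $N$ heavy columns satisfies (8). Fix the seed and any other possible matrix, and enlarge its set of heavy columns to a set $\mathcal H$ of size $N$. Then

$$\Pr(S\subseteq\mathcal H)\le(N/n)^k\le2^{-B}e^{O(k)}.$$

Given $S\subseteq\mathcal H$, take a random $j$-subset $Q$ of $S$, reveal $S\setminus Q$, and apply Lemma 3 to the remaining columns of $\mathcal H$. Now take a union bound over the $2^k$ subsets of $S$ and the $2^B$ matrices. We find that w.h.p. either (8) holds, or every $j\ge\epsilon k$ support columns have total energy above $V_j$.

*From partial sums to a product.* Consider the second alternative. We have

$$V_j\ge(1-O(\epsilon))\,2\ell\sum_{i\le j}e^{2\kappa i/k}.$$

For $j<\epsilon k$, heaviness gives the same lower bound on the energy of any $j$ support columns. Define

$$f_i=\frac{(E_i-2\log k)_+}{2(1-C\epsilon)\ell},$$

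with $C$ a sufficiently large constant. Its sorted values $f_{(1)}\le\dots\le f_{(k)}$ on $S$ satisfy $\sum_{i\le j}f_{(i)}\ge\sum_{i\le j}e^{2\kappa i/k}$ for every $j$. For $\theta\ge0$, concavity and summation by parts give

$$\sum_{i=1}^k\log\frac{\theta+e^{2\kappa i/k}}{\theta+f_{(i)}}\le\sum_{i=1}^k\frac{e^{2\kappa i/k}-f_{(i)}}{\theta+f_{(i)}}\le0 .$$

Thus $\prod_{i\in S}(\theta+f_i)\ge G(\theta)^k$.

*Feedback limits the product.* Put $\bar f=\frac1n\sum_if_i$. For a fixed matrix, Maclaurin's inequality bounds the mean of $\prod_{i\in S}(\theta+f_i)$ by $(\theta+\bar f)^k$. Apply Markov's inequality to each of the $2^B$ matrices. With probability at least $1-1/k$, the realized product is at most $k2^B(\theta+\bar f)^k$. Therefore

$$\bar f\ge k^{-1/k}2^{-b}G(\theta)-\theta .$$

Take $\theta=0$ if $b\to\infty$, and a fixed near-maximizer in the limiting definition of $\Phi$ otherwise. This proves (8).

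### D. Necessity When $\log k\asymp\ell$

Here $m\gg k\log k$ forces $\kappa\to0$, so $\Phi\sim2^{-b}$. By (7), we may assume that $b$ is bounded. We may also assume that $T=O(\ell)$.

The two terms of $T^*$ are now comparable, and we must show that the same energy cannot pay for both. The reason is that a matrix able to locate many components also finds many spurious ones in pure noise. These inflate the left side of (6), and suppressing them takes extra energy.

Fix $\eta\in(0,1)$, and put $s=\eta k$ and $q=s/n$. Let $\xi\in\{0,1\}^n$ have independent Bernoulli$(q)$ entries. For a fixed matrix, let $\mathcal I(A)=I(\xi;A\xi+g)$, where $g\sim N(0,I)$ is independent of $\xi$.

**Lemma 4.** *For every fixed $A$, there is a coupling of $\xi$ with a vector $g\sim N(0,I)$ under which $\mathbb E\langle A\xi,g\rangle=2\mathcal I(A)$ and $I(\xi;g)\le\mathcal I(A)$.*

**Lemma 5.** *Let $B=O(k)$. Suppose that, for a fixed $A$, some decoder recovers a uniformly random $k$-set $S$ from $A\mathbf 1_S+w$ with probability at least $2^{-B}/k$. Then $\mathcal I(A)\ge(e^{-\eta}2^{-b}-o(1))s\ell$, uniformly in $A$.*

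Given the seed, the matrices that fail the hypothesis of Lemma 5 contribute at most $1/k$ to $\Pr(\mathcal E)$ in total. So the realized matrix satisfies it w.h.p., and

$$\bar{\mathcal I}:=\mathbb E\,\mathcal I(A)\ge(e^{-\eta}2^{-b}-o(1))\,s\ell. \tag{9}$$

We use Talagrand's inequality [17]: any law $P$ on $\mathbb R^m$ can be coupled with $N(0,I)$ at mean squared distance at most $2D(P\|N(0,I))$.

Let $Z$ consist of the seed, $S$ and $A$. The law of $w$ given $Z$ has average divergence at most $B\log2$ from $N(0,I)$. Hence there is a standard Gaussian $g$, independent of $Z$, with $\mathbb E\|w-g\|^2\le2B$. Draw $\xi$ given $(A,g)$ according to Lemma 4. Then $\xi$ is independent of $Z$, and

$$I(\xi;Z,w)\le I(\xi;g\mid Z)\le\bar{\mathcal I}.$$

Put $u_i=\mathbf 1_{\mathcal E}\mathbf 1\{i\notin S\}\log k$. By (6), $\mathbb E\sum_ie^{z_i+u_i}\le2n$. The Gibbs variational inequality, applied given $(Z,w)$, yields

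$$\mathbb E\sum_i\xi_i(z_i+u_i)\le\bar{\mathcal I}+\mathbb E\sum_i\log(1-q+qe^{z_i+u_i})\le\bar{\mathcal I}+s. \tag{10}$$

We now bound the left side from below. Both $\langle A\mathbf 1,w\rangle$ and $\langle A\mathbf 1,g\rangle$ have mean zero, and $\mathbb E\|A(\xi-q\mathbf 1)\|^2\le sT$. Hence

$$\mathbb E\langle A\xi,w\rangle=2\bar{\mathcal I}+\mathbb E\langle A(\xi-q\mathbf 1),w-g\rangle\ge2\bar{\mathcal I}-\sqrt{2sTB}.$$

Independence of $\xi$ and $Z$ gives $\mathbb E\sum_i\xi_iE_i\le sT$. Since $\sum_i\xi_i$ has mean $s$ and variance at most $s$,

$$\mathbb E\sum_i\xi_iu_i\ge\big((1-\delta)s-\sqrt s-qk\big)\log k=(1-o(1))\,s\log k .$$

Substitute these bounds into (10), and note that $\sqrt{sTB}=o(s\ell)$. We obtain

$$T\ge2\log k+2\bar{\mathcal I}/s-o(\ell).$$

Apply (9) and let $\eta\to0$. This completes the proof of Theorem 1. ∎

### E. Comparison with Entry-Wise Designs

Suppose a procedure with vanishing error has at most one non-zero entry in each row. By (6) and Markov's inequality, with probability $\frac12-o(1)$ two things hold: $\sum_{i\notin S}e^{z_i}\le n/k$, and at least $n/4$ columns outside $S$ have $E_i\le4T$.

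For a fixed matrix, the variables $e^{z_i}$ on those columns are independent and non-negative, with mean $1$ and second moment at most $e^{4T}$. Their sum is below $n/8$ with probability at most $\exp(-ne^{-4T}/32)$. A union bound over the matrices gives $B\ge ne^{-4T}/32-2$. This proves the comparison made in Section II.

## Appendix

### A. Proof of Lemma 2

Write $m$ for $m'$ and $S$ for the support. A candidate has the form $C\cup F$, where $C\subseteq S$ and $F\cap S=\emptyset$. Put $j=|S\setminus C|$ and $f=|F|$, and suppose $j\ge ke^{-2t}$. Since $f\log(ek/f)$ is increasing for $f\le k$,

$$\binom kj\le e^{o(j\ell)},\qquad \binom nf\le e^{f\ell+o((f+j)\ell)}. \tag{11}$$

*False columns gain little.* The columns in $F$ are independent of the observations and of the columns in $C$. So for $f\ge1$, the ratio $X=d(C\cup F)^2/d(C)^2$ has law $\mathrm{Beta}(\frac{p-f}2,\frac f2)$, where $p=m-|C|$. Put $\nu=1/(1+\epsilon/4)$. Since $k=o(m)$,

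$$\mathbb EX^{-\nu m/2}=\frac{\Gamma(\frac{p-f-\nu m}2)\,\Gamma(\frac p2)}{\Gamma(\frac{p-\nu m}2)\,\Gamma(\frac{p-f}2)}\le e^{O_\epsilon(f)} .$$

Apply Markov's inequality at the level $\frac m2\log(1/X)=(1+\epsilon/2)f\ell+\epsilon j\ell/4$, and sum using (11). Since $\nu(1+\epsilon/2)>1$, w.h.p. every such candidate satisfies

$$\Psi(C\cup F)\ge\Psi(C)-\epsilon j\ell/4 .$$

*True columns gain more.* Project the contribution of $S\setminus C$, and the noise, orthogonally to the columns in $C$. Call the results $v$ and $w'$. Given those columns, they are independent Gaussian vectors in dimension $p$, with coordinate variances $V/m$ and $1$. Here

$$V=\sum_{i\in S\setminus C}E_ix_i^2\ge m(e^{2(1+\epsilon)j\ell/m}-1)\ge j\ell .$$

For fixed $\eta>0$, except with probability $e^{-\Omega(j\ell)}$,

$$\|v\|^2\ge(1-\eta)V,\qquad 2\langle v,w'\rangle\ge-\eta\|v\|^2,\qquad\|w'\|^2\le(1+\eta)m .$$

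By (11), these hold for all $C$ w.h.p. We have $d(C)=\|v+w'\|$ and $d(S)\le\|w'\|$. Concavity of the logarithm then gives

$$m\log\frac{d(C)}{d(S)}\ge\frac m2\log\Big(1+(1-3\eta)\frac Vm\Big)\ge(1-3\eta)(1+\epsilon)j\ell .$$

For small $\eta$, this yields $\Psi(C)>\Psi(S)+\epsilon j\ell/4$. So $S$ beats every such candidate. ∎

### B. Proof of Lemma 3

Write $V=V_j\asymp k\ell$, let $N$ be the number of columns, and fix a small $\eta>0$. Choose an integer $r\gg k$ with $r\log(jV)=o(k\ell)$. This is possible because $\log k=o(\ell)$, and it implies $r=o(m)$.

Call a column *moderate* if $E_i\le V/(\eta j)$. Let $\Sigma=N^{-1}\sum A_iA_i^{\mathsf T}$, summed over moderate columns. Let $\Pi$ project orthogonally to the top $r$ eigenvectors of $\Sigma$. Then $\|\Pi\Sigma\Pi\|\le V/(\eta jr)$.

*Removing coherent columns.* Draw the elements of $Q$ one at a time, keeping a vector $v$ that starts at zero. Reject $i$ if it is not moderate, or if $2\langle\Pi A_i,v\rangle>\eta V/j$. Otherwise add $\Pi A_i$ to $v$.

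At all times $\|v\|^2\le2V/\eta$. By Chebyshev's inequality, each draw is a rejected moderate column with conditional probability at most $16j/(\eta^4r)=o(1)$. So more than $\eta j$ such rejections occur with probability at most $2^j\,o(1)^{\eta j}=e^{-\omega(k)}$.

If $Q$ has total energy at most $V$, at most $\eta j$ of its columns are not moderate. Outside an event of probability $e^{-\omega(k)}$, such a $Q$ therefore has a subset $Q_0$ with

$$|Q_0|\le2\eta j,\qquad\|\Pi A\mathbf 1_{Q\setminus Q_0}\|^2\le V':=(1+\eta)V,\qquad\|A\mathbf 1_{Q\setminus Q_0}\|^2\le jV .$$

Call these sets $Q$ *regular*, and fix one $Q_0$ for each.

*Counting decodable sets.* Let $P_{Q_0}$ be the Gaussian law centered at $A\mathbf 1_{Q_0}$ with variance $jV$ in the top $r$ directions, and variance $1+V'/p$ in the other $p=m-r$. Consider the log-likelihood ratio of the true observation law to $P_{Q_0}$.

The top directions contribute at most $\frac r2\log(jV)+1$. With $v=\Pi A\mathbf 1_{Q\setminus Q_0}$, the others contribute

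$$\frac p2\log\Big(1+\frac{V'}p\Big)+\frac{\|v\|^2+2\langle v,w\rangle-(V'/p)\|\Pi w\|^2}{2(1+V'/p)} .$$

The first term is at most $(1+\eta)(1-\epsilon)j\ell$. The second is at most $\eta V'$, except with probability $e^{-\Omega(k\ell)}$. For small $\eta$, the total is then at most $(1-\epsilon/2)j\ell$. Thus

$${\Pr}_Q(\text{output }Q)\le e^{-\Omega(k\ell)}+e^{(1-\epsilon/2)j\ell}\,P_{Q_0}(\text{output }Q).$$

For each $Q_0$, the last probabilities sum over $Q$ to at most one. There are at most $(n+1)^{2\eta j}$ sets $Q_0$, while $\binom Nj=e^{(1-o(1))j\ell}$ and $\log n\sim\ell$. For small $\eta$, the probability that $Q$ is regular and decoded is therefore $e^{-\Omega(k\ell)}$. ∎

### C. Proof of Lemma 4

Put $U=A\xi$ and $Y_\tau=\tau U+W_\tau$, where $W$ is an independent standard Brownian motion. Let $\widehat U_\tau=\mathbb E[U\mid Y_{[0,\tau]}]$. We use two classical facts, valid for any finitely valued $U$. The innovation process $Y_\tau-\int_0^\tau\widehat U_v\,dv$ is a standard Brownian motion [18]. By Duncan's theorem [19] and sufficiency of $Y_1$,

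$$\int_0^1\mathbb E\|U-\widehat U_\tau\|^2d\tau=2I(U;Y_{[0,1]})=2I(U;Y_1). \tag{12}$$

Let $g$ be the innovation at time $1$. Then $\mathbb E\langle U,g\rangle=\int_0^1\mathbb E\langle U,U-\widehat U_\tau\rangle\,d\tau=2\mathcal I(A)$. Since $g$ is a function of $Y_{[0,1]}$, we also have $I(\xi;g)\le\mathcal I(A)$. ∎

### D. Proof of Lemma 5

*Step 1: perturbing the noise.* Let $\xi$ have any law on $\{0,1\}^n$, and put $U=A\xi$. Suppose the law of $w$ given $\xi$ has average divergence $\beta$ from $N(0,I)$. For independent $g\sim N(0,I)$, we claim that

$$\sqrt{I(\xi;U+w)}\le\sqrt{I(\xi;U+g)}+\sqrt\beta . \tag{13}$$

Related transport estimates appear in [20], and a related capacity formula in [21].

Put $I_0=I(\xi;U+g)$. With $U'$ an independent copy of $U$, define

$$\psi_\xi(v)=-\log\mathbb E_{U'}\exp\big(\langle U'-U,v\rangle-\|U'-U\|^2/2\big).$$

Then $\mathbb E\psi_\xi(g)=I_0$. Using the law of $U+g$ as a reference output law gives $I(\xi;U+w)\le\beta+\mathbb E\psi_\xi(w)$.

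The function $\psi_\xi$ is concave, and $\nabla\psi_\xi(g)=U-\mathbb E[U\mid U+g]$. The integrand in (12) is non-increasing, so this gradient has mean squared norm at most $2I_0$. Couple $w$ and $g$ given $\xi$ by Talagrand's inequality. Concavity and Cauchy–Schwarz give $\mathbb E\psi_\xi(w)\le I_0+2\sqrt{I_0\beta}$, which proves (13).

*Step 2: coupling a decodable signal with $\xi$.* Let $x$ have independent Bernoulli$(p)$ entries, where $p=k/n$. For large $k$, it has exactly $k$ ones with probability at least $1/k$. Condition $(x,w)$ on this event and on correct decoding. The new law has divergence at most

$$\beta=B\log2+2\log k=O(k)$$

from the old one. We work under the new law from now on.

Put $p_i=\Pr(x_i=1\mid x_1,\dots,x_{i-1})$, so that $\sum_i\mathbb Ep_i=k$. The divergence of Bernoulli$(p_i)$ from Bernoulli$(p)$ is at least $p_i\log(p_i/p)-p_i+p$. The chain rule therefore gives

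$$\sum_i\mathbb E\,p_i\log(p_i/p)\le\beta .$$

We couple sequentially, as in [22]. With independent uniform variables $\zeta_i$ on $[0,1]$, set $x_i=\mathbf 1\{\zeta_i\le p_i\}$ and $\xi_i=\mathbf 1\{\zeta_i\le q\}$. Then draw $w$ given $x$. The vector $\xi$ has the required Bernoulli$(q)$ law. Put

$$\bar p_i=\max\{p_i,q\},\qquad N_\cup=\sum_i\mathbb E\bar p_i,\qquad N_\cap=\sum_i\mathbb E\min\{p_i,q\}.$$

We have $N_\cap/s=\sum_i\mathbb E[(p_i/k)(p/\bar p_i)]$, and $p_i\log(\bar p_i/p_i)\le q$. Jensen's inequality with weights $p_i/k$ gives

$$\log\frac{N_\cap}s\ge-\frac1k\sum_i\mathbb E\,p_i\log\frac{\bar p_i}p\ge-\frac\beta k-\eta . \tag{14}$$

*Step 3: the shared entries carry information.* Put $\Delta=x-\xi$. Given the earlier pairs, $\max\{x_i,\xi_i\}$ is Bernoulli$(\bar p_i)$. Also, $\bar p_i\log(\bar p_i/p)\le p_i\log(p_i/p)+p$. Hence

$$H(x,\xi)\ge\sum_i\mathbb E\,\bar p_i\log(1/\bar p_i)\ge N_\cup\ell-\beta-k .$$

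The vector $\Delta$ has $N_\cup-N_\cap$ non-zero entries on average. Comparing its law with the product law whose weights on $(-1,0,1)$ are proportional to $(p,1,p)$ gives

$$H(\Delta)\le(N_\cup-N_\cap)\ell+2k .$$

Subtracting and using (14),

$$H(\xi\mid\Delta)\ge N_\cap\ell-O(k)\ge(e^{-\eta}2^{-b}-o(1))\,s\ell .$$

Given $\Delta$, the vector $A\xi+w$ determines $\xi$: add $A\Delta$, decode $x$, and subtract $\Delta$. So $I(\xi;A\xi+w\mid\Delta)=H(\xi\mid\Delta)$. The law of $w$ given $(\xi,\Delta)$ has average divergence at most $\beta$ from $N(0,I)$. Apply (13) conditionally on $\Delta$, and average by Minkowski's inequality:

$$\sqrt{H(\xi\mid\Delta)}\le\sqrt{I(\xi;A\xi+g\mid\Delta)}+\sqrt\beta\le\sqrt{\mathcal I(A)}+\sqrt\beta .$$

The last step holds because $g$ is independent of $(\xi,\Delta)$. Since $\beta=o(s\ell)$, the lemma follows. ∎
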